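# Long Vectors or Output Heads? The Price of the Number of Classes in Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural active learner can score $K$ classes in two ways. Bandit-based methods place the instance in one of $K$ blocks of a long vector and run a scalar network $K$ times. Ban et al. (2024) instead run one network with $K$ output heads, in order to reduce the harm done by $K$. This paper asks: "When the two networks are trained in the same way, which one suffers more from $K$?" We consider wide ReLU networks that nearly minimize the square loss with weight decay, and show that the $K$-head network can be far worse.

At every fixed depth $L\ge2$, there is a noise-free $K$-class problem on which the $K$-head network has regret $\widetilde\Omega(K^2)$ under every query rule, while the long-vector network achieves $\widetilde O(K)$. With $K$ binary labels per instance, the label complexities can be $\widetilde\Omega(K^L)$ and $\widetilde O(K)$. Both lower bounds are tight up to logarithms. At depth two, no polynomial gap in $K$ occurs in the opposite direction. Finally, we give a penalty under which the $K$-head network enjoys the better of the two guarantees.

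## 1 Introduction

Active learning seeks an accurate predictor from few labels, which are requested from either a stream or a pool of instances. Wang et al. [20] and Ban et al. [5] obtained guarantees for neural networks by treating the $K$ classes as the arms of a contextual bandit. Their network scores class $k$ by reading the long vector $e_k\otimes x\in\mathbb R^{Kd}$, which holds $x$ in block $k$ and zeros elsewhere. Ban et al. [4] argued that this design is slow and that its $Kd$ inputs may hurt accuracy as $K$ grows. They replaced it by a network with $d$ inputs and $K$ outputs.

However, their comparison leaves the statistical role of the architecture open, for two reasons. First, it compares upper bounds for different algorithms. Second, it takes place in the neural tangent kernel (NTK) regime, which can hardly tell the two networks apart. Let $\kappa=\kappa(\langle x,x'\rangle)$ be the standard infinite-width NTK. The kernel between $(x,k)$ and $(x',k')$ is $\kappa\,\mathbf 1\{k=k'\}$ for output heads and $\kappa(0)+(\kappa-\kappa(0))\mathbf 1\{k=k'\}$ for long vectors. The difference does not depend on $x$ or $x'$.

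In this paper, we let both networks learn features and give them the same training rule: the square loss with weight decay. Table 1 summarizes the results.

**Table 1.** Four separations, each valid at every fixed depth $L\ge2$.

| Problem and measure | Long vector | $K$ heads | $K$ heads, path penalty |
|---|---|---|---|
| $K$ classes, stream regret | $\widetilde O(K)$ | $\widetilde\Theta(K^2)$ | $\widetilde O(K)$ |
| $K$ classes, labels from a pool | $\widetilde O(K)$ | $\widetilde\Theta(K^2)$ | $\widetilde O(K)$ |
| $K$ linear targets, labels from a pool | $\widetilde O(K)$ | $\widetilde\Theta(K^L)$ | $\widetilde O(K)$ |
| $K$ parity targets, labels from a pool | $\mathrm{polylog}\,K$ | $\widetilde\Theta(K)$ | $\mathrm{polylog}\,K$ |

*Mechanism.* Weight decay charges a neuron the Euclidean norm of its outgoing weights. Generic neurons shared by all heads can therefore memorize $n$ labels at a cost of about $\sqrt n$, whereas $K$ class-specific features cost about $K$. Memorization wins until $n\approx K^2$. In a long-vector network, each hidden unit has separate incoming weights for each class, and the same features cost only about $\sqrt K$.

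*Lower bounds.* We prove that this mechanism operates at every depth and that active selection cannot prevent it. The stream-based bound counts actual classification mistakes. The pool-based bounds concern the square risk, and they hold even if the training set is chosen with full knowledge of the target.

*Upper bounds.* We match each lower bound up to logarithms. We also rule out a reverse separation in $K$ at depth two, the depth used in the experiments of [4]. Finally, a class-wise path penalty removes all four gaps without changing the $K$-head architecture.

## 2 Related Work

Guarantees for neural active learning have been derived from the NTK [20, 5, 4], from approximation theory [22], and from regression oracles [16]. These works do not separate the two architectures. Multiclass reductions were compared for linear predictors in [7]. Sharing a representation is known to help when classes or tasks are related [2, 10].

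The closest works study weight decay with many outputs. Shenouda et al. [17] identified the norm that it induces at depth two and showed that it promotes neuron sharing. Nakhleh et al. [11] found that shallow networks trained on very many tasks behave like kernel methods. Jacot [8] showed that deep networks favor low-rank functions and may underestimate the rank of the target on finite data. These works anticipate the two effects behind Table 1. To our knowledge, they give neither tight label complexities or regret in $K$ nor a comparison with long vectors.

Global minimizers of the weight-decay objective are a standard model of feature learning [21]. Our lower bounds follow the strategy used for scalar outputs in [3, 14], which is to exhibit an interpolant cheaper than every accurate network. The use of a memorized minority is inspired by [15]. The main new steps are a correlation bound for one-hot targets at all depths (Lemma C.3), its conversion into classification mistakes, and the exact exponent $L$ for multiple labels. Our penalty applies the path norm of [12] to each output.

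## 3 Problem Definition

Examples $(x,y)$ are drawn from a distribution $\mathcal D$, with $x\in\mathbb R^d$, $\|x\|=1$, and $y\in\{0,1\}^K$, where $K\ge2$. In a *$K$-class* problem, $y$ is one-hot. In a *multi-label* problem, it is unrestricted. The risk of a score function $f$ is
$$\mathcal E(f)=\mathbb E\|f(x)-y\|^2,$$
and $\widehat{\mathcal E}(f)$ is the corresponding average over a training set.

In a $K$-class problem, the learner predicts $\arg\max_k f(x)[k]$. A mistake forces $\|f(x)-y\|^2\ge1/2$, so its probability is at most $2\mathcal E(f)$. Our targets $y[k]$ are rewards, that is, one minus the 0-1 losses.

**Stream-based.** We use the labeling protocol of [4, Algorithm 1]. In round $t$, the learner receives an independent instance $x_t$, predicts with a network trained on the earlier rounds, and decides by any rule whether to query. The instance enters the training set with its true label if queried, and with the predicted label otherwise. Our stream problems are noise-free. The cumulative regret $R(T)$ under the 0-1 loss is thus the expected number of mistakes in $T$ rounds.

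**Pool-based.** The learner selects $n$ instances from a pool by any rule, receives their labels, and trains on them.

**Notation.** The depth $L\ge2$ is fixed. The symbol $C$ denotes constants that depend only on $L$. The notation $\widetilde O$ hides powers of logarithms whose exponents may depend on $L$. The notation $o(1)$ refers to $K\to\infty$.

## 4 Algorithms

As in [4], the networks are fully connected, have no biases, and have hidden width $m$:
$$F_\theta(u)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1u)),\qquad \sigma(u)=\max(u,0).$$
Put $\|\theta\|^2=\sum_l\|W_l\|_F^2$ and $\Pi(\theta)=\prod_l\|W_l\|_F$. By the AM-GM inequality,
$$\|\theta\|^2\ge L\,\Pi(\theta)^{2/L}.\tag{4.1}$$
Rescaling the layers attains equality without changing $F_\theta$ or $\Pi(\theta)$.

**LONG.** The output is scalar, $f(x)[k]=F_\theta(e_k\otimes x)$, and the penalty is $\|\theta\|^2$. We write $W_1^{(k)}$ for the $k$-th block of $d$ columns of $W_1$.

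**HEAD.** There are $K$ outputs, $f(x)=F_\theta(x)$, and the penalty is $\|\theta\|^2$. This is the architecture of the exploitation network of [4].

**Definition 4.1 (Class-wise path norm).** Let $\nu(W)$ be the vector of Euclidean row norms of $W$, and let $|W|$ be the entrywise absolute value. For a $K$-head network, define
$$\Gamma(\theta)=|W_L|\cdots|W_2|\,\nu(W_1)\in\mathbb R^K.$$
For a long-vector network, define $\Gamma(\theta)[k]=|W_L|\cdots|W_2|\,\nu(W_1^{(k)})$.

In both cases, submultiplicativity of the Frobenius norm gives $\|\Gamma(\theta)\|\le\Pi(\theta)$.

**PATH.** The architecture is that of HEAD, and the penalty is $\|\Gamma(\theta)\|^2$. Evaluating it takes one extra forward pass.

**Training.** Given $\lambda>0$, a network is *trained* if its objective $\widehat{\mathcal E}(f)+\lambda\cdot\text{penalty}$ is at most twice the infimum at width $m$. Our results hold for every trained network, and in particular for exact minimizers.

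## 5 Regret Analysis

We begin with a guarantee shared by the three learners. Call $P\ge1$ *admissible* for LONG or HEAD if some network with the learner's architecture and width satisfies $f(x)=y$ almost surely and $\Pi^2\le P$. For PATH, replace $\Pi$ by $\|\Gamma\|$.

**Theorem 5.1 (Upper bounds).** *Let $P$ be admissible, and train on $n\ge2$ independent examples with $\lambda\le1/(nP)$. With probability at least $1-\delta$,*
$$\mathcal E(f)\le C\,\frac{P+K}{n}\log^3\frac{nKP}{\delta}.$$
*On a $K$-class stream, querying every label gives $R(T)=\widetilde O(P+K)$.*

*Moreover, if $P$ is admissible for LONG at width $m$, then at width $Km$ the value $K^{L-1}P$ is admissible for HEAD and $P$ is admissible for PATH. Every value admissible for HEAD is admissible for PATH.*

Thus PATH inherits the better of the other two guarantees. Passing from LONG to HEAD loses at most a factor $K^{L-1}$ in this bound. Next, we show that a polynomial loss really occurs.

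**Theorem 5.2 (Stream-based).** *For every sufficiently large even $K$, there is a noise-free $K$-class problem in dimension $O(\log K)$ such that the following hold for all $m\ge K^2$ and $T\ge K^2$.*

1. *For every query rule and all weights $0<\lambda_t\le K^{-1/L}/(\log K)^C$, possibly data-dependent, HEAD has $R(T)\ge K^2/(\log K)^C$.*
2. *With all labels queried and $\lambda$ as in Theorem 5.1, HEAD has $R(T)=\widetilde O(K^2)$, while LONG and PATH have $R(T)=\widetilde O(K)$.*

Up to logarithms, this range of $\lambda_t$ contains every value at which the network can fit the data. For $\lambda\ge K^{-1/L}\log K$, its risk is at least $1-o(1)$, essentially that of the zero function (Appendix C). At $L=2$, Theorem 5.2 attains the full factor allowed by Theorem 5.1.

**Theorem 5.3 (Pool-based).** *For every sufficiently large even $K$, there is a noise-free $K$-class problem in dimension $O(\log K)$ such that the following hold for all $m\ge K^2$.*

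1. *For every $\lambda>0$ and every training set of at most $K^2/(\log K)^C$ examples from the support, HEAD has $\mathcal E\ge\frac12-o(1)$.*
2. *With probability at least $0.9$, HEAD reaches $\mathcal E\le\varepsilon$ from $\widetilde O(K^2/\varepsilon)$ random examples. LONG and PATH do so from $\widetilde O(K/\varepsilon)$.*

A one-hot label carries only $\log_2K$ bits. When a label carries $K$ bits, every layer of HEAD must transmit them, and each layer contributes a factor of $K$.

**Theorem 5.4 (Multi-label).** *For every sufficiently large $K$, there are two noise-free multi-label problems with the following properties for all $m\ge K^L$.*

1. *In the first, $y$ is a linear function of $x$. With probability $1-o(1)$ over a pool of $K^{2L}$ independent instances, HEAD has $\mathcal E/K\ge\frac14-o(1)$ for every $\lambda>0$ and every selection of at most $K^L/(\log K)^C$ of them.*
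2. *In the second, each $y[k]$ is a parity. HEAD has $\mathcal E/K\ge\frac14-o(1)$ for every $\lambda>0$ and every training set of at most $K/(\log K)^C$ examples from the support.*

*With probability at least $0.9$, HEAD reaches $\mathcal E/K\le\varepsilon$ from $\widetilde O(K^L/\varepsilon)$ and $\widetilde O(K/\varepsilon)$ random examples, respectively. LONG and PATH do so from $\widetilde O(K/\varepsilon)$ and $\widetilde O(1/\varepsilon)$.*

The constant prediction $1/2$ has $\mathcal E/K=1/4$, so HEAD learns essentially nothing below these thresholds. The first problem attains the factor $K^{L-1}$ of Theorem 5.1 at every depth. In the second, LONG needs only polylogarithmically many labels.

Finally, we consider the opposite direction. Call unit vectors *$\Delta$-separated*, for $0<\Delta\le1$, if $|\langle x_i,x_j\rangle|\le1-\Delta$ whenever $i\ne j$.

**Theorem 5.5 (No reverse gap in $K$).** *Let $L=2$, and let $\mathcal D$ be any $K$-class problem. Suppose HEAD is trained on $n$ examples with $\Delta$-separated inputs, selected by any rule, and reaches $\mathcal E\le\varepsilon\le1$. Suppose its width satisfies $m\ge An\log(2n)$, where $A=Cd(\log(2n)/\Delta)^{5/2}$.*

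*Then LONG, with width $2m$ and $\lambda=\varepsilon/\sqrt{8An}$, reaches $\mathcal E\le100\varepsilon$ with probability at least $0.9$ from $\widetilde O((An+K)/\varepsilon)$ random examples.*

Output heads may therefore gain a factor that depends on $d$, $\Delta$ and $\varepsilon$. Once $n\ge K$, that factor grows at most polylogarithmically with $K$.

## 6 Conclusion

Under weight decay, replacing long vectors by output heads can multiply the number of labels by $K$ in classification and by $K^{L-1}$ with multiple labels. Active selection does not repair this, but a class-wise path penalty does.

These results concern near-minimizers of wide networks with many classes. They make no claim about particular gradient descent trajectories or about running time, and they do not conflict with the experiments of [4], where $K\le10$. We leave open whether Theorem 5.5 extends to $L\ge3$, and whether one-hot labels permit a gap larger than $K$ at those depths.

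## Appendix A: Main Lemmas

Suppose a network $\theta'$ of width at most $m$ interpolates the training set. Comparing objectives and using (4.1), every trained LONG or HEAD network $\theta$ satisfies
$$\Pi(\theta)^2\le2^L\,\Pi(\theta')^2,\qquad \widehat{\mathcal E}\le2\lambda L\,\Pi(\theta')^{2/L}.\tag{A.1}$$

**Lemma A.1 (Conversions).**

(a) *A long-vector network of width $m$ equals a $K$-head network of width $Km$ with the same $\Gamma$ and with $\Pi^2$ multiplied by $K^{L-1}$.*

(b) *A depth-two $K$-head network of width $m$ equals a long-vector network of width $2m$, with $\Pi^2$ at most doubled.*

(c) *A depth-two $K$-head network that reads only $d'$ input coordinates equals one of depth $L$ and width $\max(m,2d')$, with $\Pi^2$ multiplied by at most $2(2d')^{L-2}$.*

(d) *The sum of two depth-two $K$-head networks is one with $\Pi\le\Pi_1+\Pi_2$.*

*Proof.* (a) Stack the blocks $W_1^{(k)}$ vertically, and replace $W_l$ by $I_K\otimes W_l$ for $l\ge2$.

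(b) Write $f[k]=\sum_jV_{kj}\sigma(\langle w_j,x\rangle)$ and $c_j=\|V_{\cdot j}\|$, discarding zero columns. Create units $(j,\pm)$ with output weight $\pm c_j$ and with incoming weight $\sigma(\pm V_{kj})w_j/c_j$ in block $k$. The function is unchanged. The two layers have squared norms $\sum_j\|w_j\|^2$ and $2\|V\|_F^2$.

(c) For $L\ge3$, first compute $(\sigma(x),\sigma(-x))$ on the relevant coordinates. Copy this vector through $L-3$ identity layers, and replace the original first matrix $W$ by $[W,-W]$.

(d) Balance each network as in (4.1), and place them side by side. ∎

Let $\mathcal G_1=\{\langle w,\cdot\rangle:\|w\|\le1\}$, and let $\mathcal G_{l+1}$ be the absolutely convex hull of $\{\sigma\circ g:g\in\mathcal G_l\}$. Put $\mathcal G=\mathcal G_L$. These functions are bounded by one on the unit sphere. For a class $\mathcal H$ and independent random signs $\epsilon_i$, write
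$$\mathfrak R_n(\mathcal H)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\epsilon_ih(x_i)\Big|.$$

**Lemma A.2 (Capacity).**

(a) *For either architecture, $f[k]\in\Gamma[k]\,\mathcal G$.*

(b) *Every $K$-head network can be written as $f=\sum_jv_jh_j$, with $v_j\in\mathbb R^K$, $h_j\in\mathcal G$ and $\sum_j\|v_j\|\le\Pi$.*

(c) *We have $\mathfrak R_n(\mathcal G)\le2^L/\sqrt n$. For $0<\epsilon\le1$, the restriction of $\mathcal G$ to any $M$ points has a sup-norm $\epsilon$-cover of size at most $\exp(C\epsilon^{-2}\log^2(2M/\epsilon))$.*

*Proof.* Put $\gamma^{(l)}=|W_l|\cdots|W_2|\nu(W_1)$. By induction and homogeneity of $\sigma$, the $j$-th preactivation in layer $l$ belongs to $\gamma_j^{(l)}\mathcal G_l$. This proves (a), using $W_1^{(k)}$ in the long-vector case.

For (b), take $v_j$ to be $\gamma_j^{(L-1)}$ times column $j$ of $W_L$. Cauchy–Schwarz gives $\sum_j\|v_j\|\le\|\gamma^{(L-1)}\|\,\|W_L\|_F\le\Pi$.

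For (c), we have $\mathfrak R_n(\mathcal G_1)\le n^{-1/2}$. Absolutely convex hulls preserve $\mathfrak R_n$, and composition with $\sigma$ at most doubles it [9, Theorem 4.12]. If $u$ points are $\epsilon$-shattered, then $\mathfrak R_u\ge\epsilon$, so $u\le4^L/\epsilon^2$. Finally, we use the following bound from [1]. A $[-1,1]$-valued class on $M$ points whose fat-shattering dimension at scale $\epsilon/4$ is at most $u\ge1$ has an $\epsilon$-cover of size $\exp(O(u\log^2(2M/\epsilon)))$. ∎

**Lemma A.3 (Generalization).** *With probability at least $1-\delta$ over $n\ge2$ independent examples, every network of either architecture and any width satisfies*
$$\mathcal E\le2\widehat{\mathcal E}+C\,\frac{\|\Gamma\|^2+K}{n}\log^3\frac{nK(\|\Gamma\|^2+1)}{\delta}.$$

*Proof.* We use the following consequence of [18, Theorem 1]. If the square loss of a scalar class $\mathcal H$ is bounded by $b$, then with probability $1-\delta'$ every member has risk at most twice its empirical risk plus
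$$O\big(\mathfrak R_n(\mathcal H)^2\log^3n+b\log(1/\delta')/n\big).$$
Apply this to each coordinate $k$ and each class $\sqrt j\,\mathcal G$, for integers $j\ge1$, with $b=4j$ and $\delta'=\delta/(2Kj^2)$. The additive term is at most $Cj\log^3(nKj/\delta)/n$. Take a union bound, use $j=\lfloor\Gamma[k]^2\rfloor+1$ for coordinate $k$, and sum over $k$. ∎

The next lemma shows that memorization has no extra cost in $K$. Its eigenvalue argument is standard; see [13].

**Lemma A.4 (Interpolation).** *Let $x_1,\dots,x_n\in\mathbb R^d$ be $\Delta$-separated, and put $A=Cd(\log(2n)/\Delta)^{5/2}$. For all $u_1,\dots,u_n\in\mathbb R^K$, there is a depth-two $K$-head network of width at most $An\log(2n)$ with $f(x_i)=u_i$ for all $i$ and $\Pi^2\le A\sum_i\|u_i\|^2$.*

*Proof.* For $w$ uniform on the unit sphere, [6] gives $\mathbb E\,\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)=\varphi(\langle x,x'\rangle)/d$, where
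$$\varphi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.$$
We have $\varphi(0),\varphi'(0)>0$ and $\varphi''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$. Hence $\varphi(t)=\sum_j\alpha_jt^j$ on $[-1,1]$, with all $\alpha_j\ge0$ and with $\alpha_j\ge j^{-5/2}/C$ for even $j\ge2$.

Each matrix $(\langle x_i,x_{i'}\rangle^j)_{i,i'}$ is positive semidefinite. For the least even $j\ge\log(2n)/\Delta$, its off-diagonal entries are at most $1/(2n)$ in absolute value, so it dominates $I/2$. Thus the vector $\phi_w=(\sigma(\langle w,x_i\rangle))_i$ satisfies $\mathbb E\phi_w\phi_w^\top\succeq\mu I$, where $\mu=\alpha_j/(2d)$.

Draw $r=\lceil8n\log(2n)/\mu\rceil$ independent copies of $w$. Since $\|\phi_w\|^2\le n$, the matrix Chernoff bound [19] shows that the average of $\phi_w\phi_w^\top$ dominates $\mu I/2$, except with probability $ne^{-r\mu/(8n)}\le1/2$. Fix a successful draw, and let $W$ have the rows $w/\sqrt r$. Then $\|W\|_F=1$, and the matrix $\Phi$ with columns $\sigma(Wx_i)$ satisfies $\Phi^\top\Phi\succeq\mu I/2$.

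Let $U$ have columns $u_i$, and put $V=U(\Phi^\top\Phi)^{-1}\Phi^\top$. Then $V\Phi=U$ and $\|V\|_F^2\le2\|U\|_F^2/\mu$. ∎

We will apply this lemma to distinct points of $d^{-1/2}(\{1\}\times\{\pm1\}^{d-1})$, which are $(2/d)$-separated.

## Appendix B: Proof of Theorem 5.1 and Theorem 5.5

**Proof of Theorem 5.1.** For LONG and HEAD, (A.1) gives $\|\Gamma\|^2\le2^LP$ and $\widehat{\mathcal E}\le2L/n$. For PATH, comparing objectives gives $\|\Gamma\|^2\le2P$ and $\widehat{\mathcal E}\le2/n$. Lemma A.3 yields the risk bound.

For the regret, take $\delta=1/T$, bound each mistake probability by twice the risk, and sum over rounds. The last assertions follow from Lemma A.1(a) and $\|\Gamma\|\le\Pi$. ∎

**Proof of Theorem 5.5.** By Lemma A.4 and (A.1), the trained HEAD network has $\Pi^2\le4An$. Lemma A.1(b) converts it into a long-vector network $\theta^*$ with risk at most $\varepsilon$ and $\Pi^2\le P:=8An$. After balancing, $\lambda\|\theta^*\|^2\le2\varepsilon$.

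On $n'$ new random examples, Markov's inequality gives $\widehat{\mathcal E}(\theta^*)\le20\varepsilon$ with probability at least $0.95$. A trained LONG network then has objective at most $44\varepsilon$, so $\widehat{\mathcal E}\le44\varepsilon$ and $\Pi\le22\sqrt P$. Lemma A.3 with $\delta=0.05$ gives
$$\mathcal E\le88\varepsilon+\widetilde O\big((P+K)/n'\big).$$
This is at most $100\varepsilon$ for a suitable $n'=\widetilde O((P+K)/\varepsilon)$. ∎

## Appendix C: Analysis for $K$-class Problems

Fix $\Lambda=(\log K)^{C_0}$. The constant $C_0$ depends only on $L$ and is large enough to absorb every logarithmic factor below that does not involve the parameter $q$.

### C.1 Construction

Let $J=K/2$ and $s=\lceil6\log_2K\rceil$, and let $q$ be an integer with $2\le q\le K$. Identify $J$ *groups* $c$ with distinct sign vectors of length $\lceil\log_2J\rceil$. Draw $c$ and $z\in\{0,1\}^s$ uniformly and independently, and set
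$$x=(1,\ c,\ 2z-\mathbf 1)/\sqrt d,\qquad d=1+\lceil\log_2J\rceil+s.$$

Each group has fixed parameters $(a_c,b_c)\in\{0,\dots,q-1\}^{s+1}$. Let $B$ be the event that $\langle a_c,z\rangle+b_c\equiv0\pmod q$. The class is $(c,1)$ on $B$ and $(c,0)$ otherwise. Put $\psi=q\mathbf 1_B-1$. For a score function $f$, put
$$G(x)=f(x)[(c,0)]-f(x)[(c,1)],$$
where $c$ is the group of $x$. Since $(u-v)^2\le2u^2+2v^2$,
$$\mathbb E\big(G-(1-2\cdot\mathbf 1_B)\big)^2\le2\mathcal E(f).\tag{C.1}$$

**Lemma C.1 (Representation).** *Suppose $q$ is at most a fixed power of $\log K$ and $m\ge K^2$. Then some $P=\widetilde O(K)$ is admissible for LONG and PATH, and some $P=\widetilde O(K^2)$ is admissible for HEAD.*

*Proof.* At an instance with group $c'$, define the integer
$$S_c=\langle a_c,z\rangle+(qs+1)\,\mathrm{dist}_{\rm Hamming}(c,c').$$
It lies in $[0,qs]$ exactly when $c'=c$. Because $x$ has a constant coordinate, $S_c-j$ is a linear function of $x$, of norm at most $(qd)^C$ for $|j|\le qs+1$. For integers $S$ and $j$,
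$$\mathbf 1\{S=j\}=\sigma(S-j+1)-2\sigma(S-j)+\sigma(S-j-1).\tag{C.2}$$
Summing over the appropriate $j\in[0,qs]$ writes each $y[k]$ as a signed sum of $r\le(qd)^C$ neurons, each of norm at most $(qd)^C$.

For LONG, take $r$ hidden units with output weight $+1$ and $r$ with output weight $-1$, and place the neurons of class $k$ in block $k$. This gives $\Pi^2\le K(qd)^C$. The output is nonnegative on the support, so layers of width one and weight one extend the network to depth $L$. Lemma A.1(a) handles PATH. For HEAD, use all $Kr$ neurons and apply Lemma A.1(c), which gives $\Pi^2\le K^2(qd)^C$. ∎

**Lemma C.2 (Cheap fit).** *The function $f_0(x)=e_{(c,0)}$ is computed by a $K$-head network of depth $L$ and width at most $\Lambda K$, with $\Pi^2\le\Lambda K$.*

*Moreover, give arbitrary one-hot labels to $n\le K^2$ distinct instances, and suppose $N$ of these labels differ from $f_0$. If $m\ge\Lambda(n+K)$, every HEAD network trained on these examples, with any multiplicities, has $\Pi^2\le\Lambda(K+N)$.*

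*Proof.* Apply Lemma A.4 to the $J$ normalized vectors $(1,c)$. After rescaling the input, this computes $f_0$ at depth two with $\Pi^2\le K(\log K)^C$. Apply it again to the training instances, using the labels minus $f_0$ as targets. Their squared norms sum to $2N$. Now use Lemma A.1(c,d) and (A.1). ∎

The next lemma is the key step. It says that no neuron, at any depth, can be useful to many groups at once.

**Lemma C.3 (Correlation).** *The parameters $(a_c,b_c)$ can be chosen so that $\mathbb P(B)\le2/q$ and every $K$-head network of depth $L$ and any width satisfies*
$$|\mathbb E[G\psi]|\le\Lambda\,\Pi/K.$$

*Proof.* Choose the parameters uniformly and independently. For a function $h$ on the support, put $\beta_c(h)=\mathbb E_z[h\psi\mid c]$.

For distinct $z,z'$, the residues $\langle a_c,z\rangle+b_c$ and $\langle a_c,z'\rangle+b_c$ are uniform and independent, since $z-z'$ has an entry $\pm1$. Hence every fixed $h$ with $|h|\le1$ satisfies
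$$\mathbb E_{a,b}\,\beta_c(h)^2\le q2^{-s}\le K^{-5}.\tag{C.3}$$
Apply Markov's inequality with $h=1$ and take a union bound. With probability $1-o(1)$, all groups satisfy $\mathbb P(B\mid c)\le2/q$, and hence $\mathbb E[|\psi|\mid c]\le3$.

Let $\epsilon_i=2^{-i}$ for $1\le i\le i_0=\lceil\log_2K\rceil$. By Lemma A.2(c), $\mathcal G$ has an $\epsilon_i$-cover on the support of size at most $2^{D4^i}$, where $D=\lceil C\log^2K\rceil$. We take the cover to be $[-1,1]$-valued. It does not depend on the random parameters.

Fix a member $h'$ of this cover. The events $|\beta_c(h')|>\epsilon_i$ are independent across $c$. By (C.3), each has probability at most $4K^{-3}\le1/(4J)$. The probability that at least $u=D4^i$ of them occur is at most
$$\binom Ju(4J)^{-u}\le4^{-u}.$$
A union bound over all the covers has total failure probability at most $\sum_i2^{-D4^i}=o(1)$. Fix parameters for which none of these failures occurs.

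Changing $h$ by at most $\epsilon_i$ changes $\beta_c(h)$ by at most $3\epsilon_i$. Thus every $h\in\mathcal G$ satisfies
$$\#\{c:|\beta_c(h)|>4\epsilon_i\}\le D/\epsilon_i^2\qquad(1\le i\le i_0).$$
Also $|\beta_c(h)|\le3$. Sorting the coordinates into the ranges $(4\epsilon_i,8\epsilon_i]$ gives
$$\sum_c\beta_c(h)^2\le64Di_0+16J/K^2\le C\log^3K.$$

Finally, write $f=\sum_jv_jh_j$ as in Lemma A.2(b). By Cauchy–Schwarz,
$$|\mathbb E[G\psi]|=\frac1J\Big|\sum_j\sum_c\big(v_j[(c,0)]-v_j[(c,1)]\big)\beta_c(h_j)\Big|\le\frac{C\log^{3/2}K}{J}\sum_j\|v_j\|\le\frac{\Lambda\Pi}{K}.\qquad∎$$

We fix the parameters given by Lemma C.3. The upper bounds in Theorems 5.2 and 5.3 follow from Lemma C.1 and Theorem 5.1. It remains to prove the lower bounds.

### C.2 Proof of Theorem 5.2

Take $q=\lceil\Lambda^3\rceil$ and $n_0=\lfloor K^2/q\rfloor$, and suppose $\lambda_t\le K^{-1/L}/\Lambda$ for all $t$. For large $K$ we have $n_0\ge qK$. If $R(2n_0)\ge n_0/(10q)$, we are done, so assume otherwise.

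Fix $n$ with $n_0\le n<2n_0$. Consider four events concerning the first $n$ rounds:

- The learner makes at most $n/q$ mistakes.
- At most $20n/q$ instances lie in $B$.
- Lemma A.3 holds with $\delta=0.1$ for these instances with their *true* labels.
- The instances are distinct.

The first two each fail with probability at most $0.1$, by Markov's inequality. The third fails with probability at most $0.1$, and the fourth with probability at most $n^22^{-s}=o(1)$. Thus all four hold with probability at least $0.6$. Suppose they do, and let $f$ be the network used in round $n+1$.

*The network has a small norm.* A training label can be wrong only in a round with a mistake. Hence at most $21n/q$ training labels differ from $f_0$. Since $\Lambda(n+K)\le K^2\le m$ and $K\le n/q$, Lemma C.2 gives
$$\Pi^2\le22\Lambda n/q\le22n/\Lambda^2.\tag{C.4}$$

*It confidently predicts the majority classes.* Comparing its objective with that of $f_0$, its training loss is at most
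$$2\big(42/q+\lambda L(\Lambda K)^{1/L}\big)=o(1).$$
At most $n/q$ training labels are wrong, so its empirical risk under the true labels is also $o(1)$. Lemma A.3 holds uniformly over all networks, so it applies to $f$. Together with (C.4), it gives
$$\mathcal E(f)\le o(1)+\Lambda(\Pi^2+K)/n=o(1).$$
By (C.1) and $\mathbb P(B)\le2/q$, we obtain $\mathbb E(G-1)^2=o(1)$.

*It errs on the minority classes.* Lemma C.3 and (C.4) give $|\mathbb E[G\psi]|\le\sqrt{22n}/K=o(1)$. Therefore
$$q\,\mathbb E[G\mathbf 1_B]=\mathbb EG+\mathbb E[G\psi]=1-o(1).$$
By Cauchy–Schwarz,
$$\mathbb E[G\mathbf 1_B]\le\sqrt{\mathbb EG^2\cdot\mathbb P(B\cap\{G>0\})}.$$
Since $\mathbb EG^2=1+o(1)$, it follows that $\mathbb P(B\cap\{G>0\})\ge1/(2q^2)$. On this event the true class $(c,1)$ scores below $(c,0)$, so the prediction is wrong.

The next instance is independent of the past. Summing over the $n_0$ values of $n$ gives
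$$R(T)\ge0.3\,n_0/q^2\ge K^2/(\log K)^C.\qquad∎$$

*Remark on larger $\lambda$.* If $\lambda\ge K^{-1/L}\log K$, comparison with the zero network gives $\Pi^2\le\lambda^{-L}=o(K)$. Each class has probability at most $2/K$, so $\mathbb E\langle f,y\rangle\le\frac2K\sum_k\Gamma[k]\le2\Pi/\sqrt K$. Hence $\mathcal E\ge1-o(1)$.

### C.3 Proof of Theorem 5.3

Take $q=2$ and $n\le K^2/\Lambda^4$. Lemma C.2 gives $\Pi^2\le2K^2/\Lambda^3$, so Lemma C.3 gives $|\mathbb E[G\psi]|\le\sqrt{2/\Lambda}$. Here $1-2\cdot\mathbf 1_B=-\psi$ and $\psi^2=1$. By (C.1),
$$\mathcal E(f)\ge\tfrac12\,\mathbb E(G+\psi)^2\ge\tfrac12-|\mathbb E[G\psi]|=\tfrac12-o(1).\qquad∎$$

## Appendix D: Analysis for Multi-label Problems

The following lemma rests on the classical fact that covering numbers multiply under composition.

**Lemma D.1.** *For every $\epsilon>0$, the image of the unit ball under a $K$-head network of depth $L$ is covered by at most $\exp(C/\epsilon^2)$ balls of radius $\epsilon^L\Pi$.*

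*Proof.* Sudakov's inequality [9] states that $\tau\sqrt{\log N(S,\tau)}\le C\,\mathbb E\sup_{u\in S}\langle g,u\rangle$. Here $N(S,\tau)$ is the Euclidean covering number at radius $\tau$, and $g$ is a standard Gaussian vector.

Since $\mathbb E\|W^\top g\|\le\|W\|_F$, a matrix $W$ maps any ball of radius $\rho$ into a union of at most $\exp(C/\epsilon^2)$ balls of radius $\epsilon\rho\|W\|_F$. The ReLU maps each ball into a ball of the same radius. Iterate over the $L$ layers. ∎

**Proof of Theorem 5.4, linear targets.** Let $d'=1+\lceil5L\log_2K\rceil$. Draw $y\in\{0,1\}^K$ and $\xi\in\{1\}\times\{\pm1\}^{d'-1}$ uniformly and independently, and put
$$x=\Big(\frac{\xi}{\sqrt{2d'}},\ \frac{2y-\mathbf 1}{\sqrt{2K}}\Big).$$
Then $y[k]=\sqrt{d'/2}\,x[1]+\sqrt{K/2}\,x[d'+k]\ge0$. A long-vector network of width one computes this with $\Pi^2=K(K+d')/2\le K^2$. Theorem 5.1 gives the upper bounds, with $P=K^2$ for LONG and PATH and $P=K^{L+1}$ for HEAD.

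With probability at least $1-K^{-L}$, the values of $\xi$ in the pool are distinct. Select any $n\le K^L/\Lambda^2$ of the instances. Lemmas A.4 and A.1(c) interpolate their labels from $\xi$ alone, at width at most $\Lambda n\le m$. Since $\|y\|^2\le K$, (A.1) gives
$$\Pi^2\le\Lambda nK\le K^{L+1}/\Lambda.$$
Apply Lemma D.1 with $\epsilon^2=(\log K)/K$. All outputs of the trained network lie within distance $o(\sqrt K)$ of a set of $e^{o(K)}$ centers.

Fix a center $v$ and $\eta>0$. Clipping $v$ to $[0,1]^K$ can only decrease $\|y-v\|^2$. After clipping, this quantity is a sum of $K$ independent $[0,1]$-valued terms, each with mean at least $1/4$. Hoeffding's inequality gives
$$\mathbb P\big(\|y-v\|^2\le(\tfrac14-\eta)K\big)\le e^{-2\eta^2K}.$$
A union bound over the centers and the triangle inequality give $\mathcal E/K\ge\frac14-\eta-o(1)$. Since $\eta$ is arbitrary, the lower bound follows. ∎

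**Proof of Theorem 5.4, parity targets.** Let $s=\lceil\log_2(K+1)\rceil$. Draw $z\in\{0,1\}^s$ uniformly, and put $x=(1,2z-\mathbf 1)/\sqrt{s+1}$. Let $y[k]=\langle a_k,z\rangle\bmod2$, where $a_1,\dots,a_K\in\{0,1\}^s$ are distinct and nonzero.

Using (C.2) as in Lemma C.1, we obtain admissible values $P=\widetilde O(K)$ for LONG and PATH and $P=\widetilde O(K^2)$ for HEAD. Theorem 5.1 gives the upper bounds.

For $n\le K/\Lambda^2$, Lemmas A.4 and A.1(c) and inequality (A.1) give $\Pi^2\le\Lambda nK\le K^2/\Lambda$. The functions $\chi_k=2y[k]-1$ are orthonormal and have mean zero. Lemma A.2(b) and Bessel's inequality therefore give
$$\sum_k\mathbb E\big[f[k]\chi_k\big]\le\sum_j\|v_j\|\Big(\sum_k\mathbb E[h_j\chi_k]^2\Big)^{1/2}\le\Pi.$$
Consequently,
$$\mathcal E(f)=\sum_k\mathbb E\Big(f[k]-\tfrac12-\tfrac12\chi_k\Big)^2\ge\frac K4-\Pi=\Big(\frac14-o(1)\Big)K.\qquad∎$$
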